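\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{\textbf{Testing the number of vertices of a polygonal density support}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ uniform points in an unknown planar convex body, we test whether the body is a polygon with at most $r$ vertices. For $r_0\leq r\leq n^{1/3}$, where $r_0$ is a universal constant, we prove that the smallest departure that can be detected, in relative area, lies between $r^{4/5}/n$ and $r^{4/5}(\ln n)^3/n$, up to universal constants. Estimating such a polygon is known to cost at least $r/n$ in order. Thus, when $r$ grows as a power of $n$ in this range, testing is polynomially easier than estimation, and $4/5$ is the exact exponent of $r$. The test relies on an integral over inscribed triangles which counts the vertices of a convex polygonal line.
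\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent points, uniformly distributed in an unknown convex body $K$ of the plane. We want to decide whether $K$ is a polygon with at most $r$ vertices. It has been known since R\'enyi and Sulanke \cite{RS} that the sample carries information on this question: its convex hull has about $\frac23 r\ln n$ vertices when $K$ is a fixed $r$-gon, and of the order of $n^{1/3}$ vertices when $K$ is smooth. Efron's identity \cite{Efron} converts these counts into missing areas. The resulting rate $n^{-2/3}$ is minimax for the estimation of convex bodies \cite{MT,Brunel}.

Brunel \cite{Brunel} showed that a polytope with $r$ vertices can be estimated at the rate $r(\ln n)/n$ in any dimension, and that in the plane no estimator does better than $r/n$; see also \cite[Section 2.2]{Survey}. In the plane these rates are relevant for $r\leq n^{1/3}$, after which the rate for convex bodies takes over. He also gave an adaptive estimator which selects a number of vertices from the data, and presented it as detecting, in a loose sense, whether the support is polytopal and how many vertices it has. The guarantees in \cite{Brunel} concern the estimation risk. They leave open how fine such a detection can be, and in particular whether it is limited by the estimation bound $r/n$.

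Minimax tests about a support were studied by Gayraud \cite{Gay01}, for a simple null hypothesis and smooth boundary fragments, and later by Rei\ss{} and Wahl \cite{RW} in a Poisson boundary model. A test of convexity is given in \cite{ACF}. Hypotheses that bound a number of pieces have been considered in property testing, with varied outcomes. For unions of $r$ intervals, the sample size needed at a fixed accuracy grows as $\sqrt r$ \cite{KR,BBBY}. For histograms with $r$ pieces it is at least linear in $r$, up to logarithms \cite{CDKL}. We know of no earlier result on the minimax rate for testing the number of vertices.

We show that polygons follow neither pattern. Up to a factor $(\ln n)^3$, the rate is
\[
\frac{r^{4/5}}{n},\qquad r_0\leq r\leq n^{1/3}.
\]
This corresponds to a relative area of $r^{-1/5}/n$ per vertex. When $r$ is a power of $n$, a surplus of vertices can therefore be detected even though a typical extra vertex affects a region that contains no sample point. The lower bound shows that this is as far as one can go.

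Section \ref{sec:not} fixes the notation. Section \ref{sec:res} states the lower and upper bounds. In Section \ref{sec:test} we present the geometric inequality behind the upper bound and construct the test. All proofs are in Section \ref{sec:proofs}.

\section{Notation and Definitions}\label{sec:not}

A convex body is a compact convex subset of $\R^2$ with positive area. We write $\mathcal K$ for the class of convex bodies, and $\mathcal P_r\subset\mathcal K$ for the polygons with at most $r$ vertices, with no restriction on their location. Areas and lengths are both denoted by $|\cdot|$. For $K\in\mathcal K$, let
\[
\dist(K,\mathcal P_r)=\inf_{P\in\mathcal P_r}\frac{|K\triangle P|}{|K|}.
\]
A test is a function $\varphi_n$ of the sample with values in $[0,1]$, read as a probability of rejection. Its risk at separation $\varepsilon$ is
\[
\sup_{P\in\mathcal P_r}\E_P[\varphi_n]+\sup_{K\in\mathcal K:\ \dist(K,\mathcal P_r)>\varepsilon}\E_K[1-\varphi_n],
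\]
where $\E_K$ refers to a uniform sample in $K$. The \emph{minimax separation} $\varepsilon_n(r)$ is the infimum of the values of $\varepsilon$ for which some test has risk at most $1/3$.

The letters $c$ and $C$ stand for positive universal constants, which may change from line to line. We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. A \emph{discrete measure} is a finite positive measure on $\R$ with finite support. The second derivative of a convex piecewise affine function is such a measure, with one atom for each vertex of the graph.

\section{Testing the number of vertices}\label{sec:res}

In both theorems below, $r_0$ is a sufficiently large universal constant.

\subsection{Lower bound}

\begin{theorem}\label{thm:low}
Let $r_0\leq r\leq n^{1/3}$. Then
\[
\varepsilon_n(r)\gtrsim\frac{r^{4/5}}{n}.
\]
This remains true if the alternative is restricted to polygons with at most $4r$ vertices.
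\end{theorem}

The proof compares two priors with matching moments, a method we take from \cite{LNS} and \cite[Section 2.7]{Tsy}. The exponent arises as follows. We place about $r$ sides at random and bend each of them by a random amount of order $s$, in units where the sample has intensity one. Once the position of a side is integrated out, the likelihood is exactly a quadratic polynomial in the bend, unless three constraints on that side are nearly dependent. This happens with probability $O(s)$, typically because three sample points are nearly aligned, and it then changes the likelihood by $O(s^2)$. If two moments of the bend are matched, each side contributes $O(s\cdot s^4)$ to the $\chi^2$ divergence. Hence $s\asymp r^{-1/5}$ is undetectable.

\subsection{Upper bound}

\begin{theorem}\label{thm:up}
Let $r_0\leq r\leq n^{1/3}$. Then
\[
\varepsilon_n(r)\lesssim\frac{r^{4/5}(\ln n)^3}{n}.
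\]
\end{theorem}

No regularity beyond convexity is required of the alternative. The bound is of smaller order than the estimation bound $r/n$ as soon as $r/(\ln n)^{15}\to\infty$. Together, the two theorems identify the exponent.

\begin{corollary}
Let $0<a\leq1/3$ and $r=\lfloor n^a\rfloor$. Then $\varepsilon_n(r)=n^{-1+4a/5+o(1)}$ as $n\to\infty$.
\end{corollary}

\begin{remark}
We do not determine the exact logarithmic factor. The proofs are specific to the plane and to the uniform distribution, and they do not cover $r>n^{1/3}$.
\end{remark}

\section{Construction of the test}\label{sec:test}

\subsection{Counting vertices with inscribed triangles}

Fix $\rho\in[2/5,3/5]$. A \emph{window} is an open interval $W=(x,z)$, and its length is denoted by $t=z-x$. For a discrete measure $\mu$, set
\[
\Lambda_W(w)=t\,\big(\min\{(1-\rho)(w-x),\ \rho(z-w)\}\big)_+,\qquad A(W)=\int\Lambda_W\,d\mu .
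\]
If $\mu=f''$, then $A(W)=t\,[(1-\rho)f(x)+\rho f(z)-f(x+\rho t)]$. This is twice the area of a triangle inscribed in the graph of $f$. For $v>0$, define
\begin{equation}\label{defF}
F_v(\mu)=\frac2v\iint_{x<z}A(W)\,\1\{A(W)\leq v\}\,\frac{dx\,dz}{t^2},\qquad
G_v(\mu)=\frac{3F_v(\mu)-F_{3v}(\mu)}{2}.
\end{equation}

\begin{theorem}\label{thm:count}
Let $\mu$ be a nonzero discrete measure, $\rho\in[2/5,3/5]$ and $v>0$.
\begin{enumerate}
\item[(i)] $G_v(\mu)$ is at least $1$ and at most the number of atoms of $\mu$.
\item[(ii)] Let $J_1,\ldots,J_m$ be disjoint compact intervals, ordered from left to right. Let $J_j^*$ be the closed middle third of $J_j$, and $g_j$ the distance between $J_j$ and $J_{j+1}$. Assume that for each $j<m$ and some $e_j\in(0,1/10]$,
\[
|J_j|+|J_{j+1}|\leq e_jg_j\qquad\text{and}\qquad \mu(J_i^*)\,|J_i|\,g_j\geq30v\quad(i=j,j+1).
\]
Then $G_v(\mu)\geq m-C\sum_{j<m}e_j^2\ln(1/e_j)$.
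\end{enumerate}
\end{theorem}

The passage from $F_v$ to $G_v$ is a Richardson extrapolation, which makes the error in (ii) of second order. Part (i) says that this extrapolation never overshoots. Our proof of the exponent $4/5$ uses both facts.

\subsection{The test}\label{ssec:test}

Draw two independent Poisson numbers with mean $n/4$, and extract two disjoint subsamples of these sizes. Let $\hat K$ be the convex hull of the first one. If there are not enough observations, or if $|\hat K|=0$, we accept. Otherwise we rescale the plane so that $|\hat K|=n/4$.

Let $I$ be the projection of $\hat K$ on the first axis, and let $\hat f:I\to\R$ be the lower boundary of $\hat K$. Let $\Pi$ be the set of points of the second subsample which have their abscissa in $I$ and lie below the graph of $\hat f$.

Fix a smooth probability density $\pi$ supported in $[1,2]$, and set
\[
\psi(a)=\int\frac{a}{2v}\Big(3\cdot\1\{|a|\leq v\}-\frac13\cdot\1\{|a|\leq3v\}\Big)\pi(v)\,dv .
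\]
This function is smooth and vanishes outside $[-6,6]$. For three points $p_i=(x_i,y_i)$ of $I\times\R$, write $t=x_3-x_1$ and
\[
A(p)=(x_3-x_2)y_1-(x_3-x_1)y_2+(x_2-x_1)y_3 .
\]
Call the triple \emph{admissible} if $t\geq|I|/n^2$ and $(x_2-x_1)/t\in[2/5,3/5]$. Let $\chi_s(p)=10\,t^{-3}\psi(A(p)/s)$ for admissible triples, and $\chi_s(p)=0$ otherwise. For $S\subseteq\{1,2,3\}$, let $\partial_S=\prod_{i\in S}\partial/\partial y_i$. Define
\begin{equation}\label{defstat}
\hat\Psi_s^-=\sum_{S\subseteq\{1,2,3\}}(-1)^{\#S}\sum_{(p_i)_{i\in S}\in\Pi^S}\ \int\partial_S\chi_s(p)\prod_{i\notin S}dx_i ,
\end{equation}
where $p_i=(x_i,\hat f(x_i))$ and $x_i$ ranges over $I$ for $i\notin S$. Define $\hat\Psi_s^+$ in the same way after the reflection $y\mapsto-y$, and let $\hat\Psi_s=\hat\Psi_s^-+\hat\Psi_s^+$.

The term $S=\emptyset$ in \eqref{defstat} is a plug-in estimator of a smoothed version of $G_s$, and the other terms correct its bias. First-order corrections of this kind are used for the volume in \cite{Gay97,BR}, and for integral functionals of a boundary in \cite{RW}. Formula \eqref{defstat} applies a sample-splitting version of the correction of \cite{RW} to each of three variables.

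Let $\mathcal S$ be the set of powers of $2$ in $[r^{-1/5},1]$. For large universal constants $c_1,c_2,c_3$, chosen in this order, put
\[
L=c_1\ln n,\qquad \sigma_s=c_3\,r^{1/2}s^{-5/2}(\ln n)^2 .
\]
The test accepts if and only if the following three conditions hold.
\begin{enumerate}
\item[(T1)] There is a polygon $Q\in\mathcal P_r$ containing $\hat K$, such that every open half-plane disjoint from $\hat K$ meets $Q$ in an area at most $L$.
\item[(T2)] At most $c_2r\ln n$ points of the second subsample lie outside $\hat K$.
\item[(T3)] $\hat\Psi_s\leq r+2\sigma_s$ for all $s\in\mathcal S$.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:low}}

We first work in the triangle $\Gamma=\{(x,y):4|x|\leq y\leq4\}$, which has area $4$. For $(a,b)\in B=[1,2]\times[-1/2,1/2]$ and $\theta\in[0,1/2]$, consider the cut
\[
R(a,b,\theta)=\{(x,y):4|x|\leq y<a+bx+\theta|x|\}\subset\Gamma .
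\]
Removing it replaces the lowest vertex of $\Gamma$ by two vertices with $2/9\leq|x|\leq2/3$, at which the slope jumps by at least $3$. If $\theta>0$ there is a third vertex at $x=0$, where the slope jumps by $2\theta$.

For $0<s\leq1/6$, let
\[
\nu_0=\tfrac14(\delta_0+3\delta_{2s}),\qquad \nu_1=\tfrac14(3\delta_s+\delta_{3s}).
\]
These laws have the same moments of orders $1$ and $2$. For $i=0,1$, define a prior on the cut $R$ by
\[
\pi_i=\frac1{Z_i}\Big(\delta_\emptyset+e^{-|R(a,b,\theta)|}\,da\,db\,\nu_i(d\theta)\Big),
\]
where $Z_i\in[1,2]$ is the normalizing constant. Let $M_i$ be the law of a Poisson process of intensity one on $\Gamma\setminus R$, when $R$ is drawn from $\pi_i$.

\begin{lemma}\label{lem:chi}
$\chi^2(M_1,M_0)\lesssim s^5$.
\end{lemma}

\begin{proof}
Take as reference a Poisson process $\{(x_j,y_j)\}_{j\leq N}$ of intensity one on $\Gamma$. Given $R$, the likelihood ratio is $e^{|R|}$ if $R$ contains no point, and $0$ otherwise. Hence $M_i$ has density
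\[
L_i=\frac{1+\int\Phi\,d\nu_i}{Z_i},\qquad
\Phi(\theta)=\big|\{(a,b)\in B:\ a+bx_j+\theta|x_j|\leq y_j\text{ for all }j\}\big| .
\]
Put $U=\int\Phi\,d(\nu_1-\nu_0)=\frac14[\Phi(3s)-3\Phi(2s)+3\Phi(s)-\Phi(0)]$. We have $Z_1-Z_0=\E[U]$, so $|L_1-L_0|\leq|U|+2\E|U|$. Since $L_0\geq1/2$, it suffices to prove that $\E[U^2]\lesssim s^5$.

Almost surely, the $x_j$ are distinct and nonzero. In the $(a,b)$-plane, consider the $N$ moving lines $a+bx_j=y_j-\theta|x_j|$ and the four fixed lines bounding $B$. The intersection point of any two nonparallel ones is an affine function of $\theta$, with
\begin{equation}\label{speed}
|db/d\theta|\leq1,\qquad|da/d\theta|\leq2 ,
\end{equation}
because $\big||x_i|-|x_j|\big|\leq|x_i-x_j|$ and $|x_j|\leq1$.

We have $\Phi'(\theta)=-\sum_j|x_j|\,l_j(\theta)$, where $l_j(\theta)$ is the length of the set of $b$ for which the point of the $j$-th moving line satisfies all the other constraints. Each of these constraints bounds $b$ from above or below by the $b$-coordinate of an intersection point. Thus $l_j$ is the positive part of a minimum minus a maximum of affine functions with slopes in $[-1,1]$, and it is $2$-Lipschitz. So $\Phi'$ is $2N$-Lipschitz, and $|U|\leq Ns^2$.

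Moreover, all the $l_j$ are affine on $[0,3s]$, unless some moving line passes through the intersection point of two other lines for some $\theta\in[0,3s]$. Outside this event $\Phi$ is quadratic on $[0,3s]$, and $U=0$. Fix $N$, the index $j$ of the moving line, the abscissa $x_j$ and the two other lines. By \eqref{speed}, the event then confines $y_j$ to an interval of length at most $12s$. Its probability given $N$ is therefore at most $6sN(N+3)^2$. Consequently $\E[U^2]\leq6s^5\,\E[N^3(N+3)^2]\lesssim s^5$.
\end{proof}

The lowest vertex of $\Gamma$ becomes one, two or three vertices, according to whether $R=\emptyset$, $\theta=0$ or $\theta>0$. Let $q=\int_Be^{-|R(a,b,0)|}\,da\,db$ and $p=q/(1+q)$. The mean number of these vertices is $1+7p/4+O(s)$ under $\pi_0$, and $1+2p+O(s)$ under $\pi_1$. Set
\[
m=\Big\lfloor\frac{r}{1+15p/8}\Big\rfloor,\qquad h(x)=4\sum_{j=1}^m|x-2j|\quad(1\leq x\leq2m+1),
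\]
and consider the polygon $\{(x,y):1\leq x\leq2m+1,\ h(x)\leq y\leq\max h+n/m\}$. Over $[2j-1,2j+1]$, the region between $h$ and its chord is the image of $\Gamma$ under a translation and a vertical shear. Cut these $m$ triangles independently according to $\pi_i$. This gives a random convex polygon $K$ with at most $3m+4\leq4r$ vertices. Its vertical sections have length at least $1$, and $2n\leq|K|\lesssim n+m^3\lesssim n$.

Take $s=cr^{-1/5}$, with $c$ small. By Lemma \ref{lem:chi}, the two resulting laws of a Poisson process of intensity one on $K$ have $\chi^2$ divergence at most $(1+Cs^5)^m-1\leq1/100$. Their total variation distance is then at most $1/10$.

By Chebyshev's inequality, for $r\geq r_0$ each of the following statements holds with probability at least $0.99$. Under the first prior, $K\in\mathcal P_r$. Under the second, the $m$ triangles carry at least $(1+c')r$ vertices of $K$, where $c'>0$ is universal.

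Assume the latter, and let $P\in\mathcal P_r$. The open vertical strips of half-width $1/9$ around these vertices are disjoint, so at least $c'r$ of them contain no vertex of $P$. If $P$ misses such a strip, $K\triangle P$ has area at least $2/9$ there. Otherwise the lower boundary $f_P$ of $P$ is affine across the strip, whereas the slope of the lower boundary $f_K$ of $K$ jumps by at least $2s$. On one half of the strip, $f_K-f_P$ is then affine with slope at least $s$ in absolute value. Each vertical section of $K\triangle P$ has length at least $\min(1,|f_K-f_P|)$, so the strip contributes an area $\gtrsim s$. Hence
\[
\dist(K,\mathcal P_r)\gtrsim\frac{rs}{n}\gtrsim\frac{r^{4/5}}{n}.
\]

Finally, the Poisson process has at least $n$ points with probability at least $1-2/n$, and $n$ of them chosen at random form a uniform sample in $K$. A test with risk at most $1/3$ at separation $c''r^{4/5}/n$, with $c''$ small, would thus distinguish the two laws with total error at most $1/3+0.02+4/n<9/10$. This contradicts the total variation bound, and Theorem \ref{thm:low} follows.

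\subsection{Proof of Theorem \ref{thm:count}}

Let $u_1<\dots<u_k$ be the atoms of $\mu$. We call $A(W)$ the \emph{level} of $W$. When it is positive, let $p_W$ be the probability measure $\Lambda_W\,d\mu/A(W)$. Denote its mean by $u(W)$, and set $\theta_i(W)=p_W((u_i,\infty))$ for $i<k$.

\begin{lemma}\label{lem:formula}
For each $u\in(u_1,u_k)$ which is not an atom, there is a unique window of level $v$ with $u(W)=u$. For each $i<k$ and $\theta\in(0,1)$, there is a unique window of level $v$ with $\theta_i(W)=\theta$. These windows increase with $v$. If $t_v(u)$ and $t_{v,i}(\theta)$ are their lengths, then
\begin{equation}\label{formula}
F_v(\mu)=1+\int_{u_1}^{u_k}\frac{du}{t_v(u)}=1+\sum_{i<k}(u_{i+1}-u_i)\int_0^1\frac{d\theta}{t_{v,i}(\theta)} .
\end{equation}
\end{lemma}

\begin{proof}
The level, where positive, is strictly increasing with respect to inclusion. If $W=(x,z)$ and $W'=(x',z')$ are not nested, say $x<x'$ and $z<z'$, then $\Lambda_{W'}/\Lambda_W$ is strictly increasing on $W\cap W'$. Indeed, the logarithmic derivative of $\Lambda_W$ is $1/(w-x)$ to the left of the apex $x+\rho t$ and $-1/(z-w)$ to its right, and the apex of $W'$ is further right. So $p_{W'}$ dominates $p_W$ in the likelihood ratio order. Their means can be equal only if they are the same Dirac mass, and $\theta_i(W)=\theta_i(W')\in(0,1)$ is impossible. This gives uniqueness and monotonicity in $v$.

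The windows of level $v$ form a curve $(x,z(x))$, $x<u_k$, where $z(x)$ increases continuously from $u_1$ to $\infty$. Along it, $p_W$ increases stochastically and continuously from $\delta_{u_1}$ to $\delta_{u_k}$. This gives existence.

Now split the factor $A(W)$ in \eqref{defF} into the contributions of the atoms. For the atom $u_i$, use the coordinates $t$ and $\phi_i=(z-u_i)/t$, so that $dx\,dz=t\,dt\,d\phi_i$. For fixed $\phi_i\in(0,1)$, the level increases with $t$, and $\Lambda_W(u_i)$ is proportional to $t^2$. Integration in $t$ shows that $u_i$ contributes
\begin{equation}\label{oneatom}
\int p_W(\{u_i\})\,d\phi_i\leq1
\end{equation}
to $F_v(\mu)$, the integral being taken along the level curve. All these functions are continuous and locally of bounded variation along the curve. Also $\sum_ip_W(\{u_i\})\phi_i$ goes from $0$ to $1$, and $\sum_idp_W(\{u_i\})=0$. Integrating by parts,
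\[
F_v(\mu)=1-\sum_i\int\frac{z-u_i}{t}\,dp_W(\{u_i\})=1+\int\frac{du(W)}{t}.
\]
Since $u(W)=u_1+\sum_{i<k}(u_{i+1}-u_i)\theta_i(W)$, both formulas follow.
\end{proof}

\paragraph{Proof of (i).} The lower bound follows from \eqref{formula} and $t_{3v}\geq t_v$.

For the upper bound, fix $i<k$ and $\theta\in(0,1)$. Write $a=u_i$, $b=u_{i+1}$ and $T=b-a$. Let
\[
W=(a-\eta,b+\zeta)\subset W'=(a-\eta',b+\zeta')
\]
be the windows of levels $v$ and $3v$ with $\theta_i=\theta$. Here $\eta,\zeta>0$. Denote their lengths by $t=(1+e)T$ and $t'=(1+e')T$. By \eqref{formula}, it suffices to show that $3/t-1/t'\leq2/T$, that is,
\begin{equation}\label{goal}
\frac{e'}{1+e'}\leq\frac{3e}{1+e}.
\end{equation}
This is clear if $e\geq1/2$, so let $e<1/2$. For $w\in(a-\eta,a]$ we have $\Lambda_W(w)\leq t(1-\rho)(w-a+\eta)$. Since $\rho/(1-\rho)\geq2/3$ and $\eta\leq eT$, this gives
\[
\frac{\Lambda_{W'}(w)}{\Lambda_W(w)}\geq\frac{t'}{t}\min\Big\{\frac{\eta'}{\eta},\frac2{3e}\Big\}.
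\]
The integrals of $\Lambda_{W'}$ and $\Lambda_W$ against $\mu$ over $(-\infty,a]$ are $3v(1-\theta)$ and $v(1-\theta)$. So the right side is at most $3$. By symmetry, the same holds with $\zeta'/\zeta$ in place of $\eta'/\eta$.

If $\frac{t'}t\cdot\frac2{3e}\leq3$, then
\[
\frac{3e}{1+e}\geq\frac{2(1+e')}{3(1+e)^2}\geq\frac8{27}(1+e')\geq\frac{e'}{1+e'},
\]
because $(1+e')^2\geq4e'$. Otherwise $t'\eta'\leq3t\eta$ and $t'\zeta'\leq3t\zeta$. Adding these gives $e'(1+e')\leq3e(1+e)$, which implies \eqref{goal} since $e'\geq e$.

\paragraph{Proof of (ii).} By \eqref{formula}, $G_v(\mu)=1+\int_{u_1}^{u_k}\gamma(u)\,du$, where
\[
\gamma=\frac12\Big(\frac3{t_v}-\frac1{t_{3v}}\Big)\geq\frac1{t_v}>0 .
\]
Fix $j<m$, and write $J=J_j$, $J'=J_{j+1}$ and $e=e_j$. Let $a$ and $b$ be the barycenters of $\mu$ on $J$ and on $J'$, and let $T=b-a\geq g_j$. It suffices to prove that
\begin{equation}\label{gap}
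\int_a^b\gamma(u)\,du\geq1-Ce^2\ln(1/e).
\end{equation}
Let $u\in(a,b)$ not be an atom. Let $W=(x,z)\subset W'=(x',z')$ be the windows of levels $v$ and $3v$ with mean $u$, and let $t,t'$ be their lengths. If $t\leq T$ then $\gamma(u)\geq1/T$. Assume from now on that $t>T$.

A window of length at least $T$ whose closure contains $J$ or $J'$ has level at least $\frac25\cdot\frac13\cdot30v>3v$. So if $x'\leq\min J$, then $z'<\max J$. In that case $\Lambda_{W'}$ is nonincreasing on $J$ and vanishes to its right, which forces $u\leq a$, a contradiction. Hence $x'>\min J$, and similarly $z'<\max J'$. Write
\[
W=(a-\eta,b+\zeta),\qquad W'=(a-\eta',b+\zeta'),
\]
where the four numbers need not be positive. We have $\eta\leq\eta'\leq eT$, $\zeta\leq\zeta'\leq eT$ and $T<t\leq t'\leq(1+e)T$. We claim that
\begin{equation}\label{claim}
3\eta-\eta'\leq CeT\min\Big\{1,\frac{eT}{b-u}\Big\}.
\end{equation}

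Since $3\eta-\eta'\leq2\eta$, we may assume that $\eta>0$, $\eta'<3\eta$ and $b-u\geq2eT$. Let $\lambda=\max(\eta'/\eta,2)<3$. We compare the two integrals
\[
\int(z'-w)\Lambda_{W'}(w)\,d\mu(w)=3v(z'-u),\qquad\int(z'-w)\Lambda_W(w)\,d\mu(w)=v(z'-u),
\]
whose integrands are nonnegative, on three regions.

The interval $J$ lies to the left of both apexes, and $z'-w$ varies on it by a factor at most $1+Ce$. By Jensen's inequality, $\int_J(w-x)_+d\mu\geq\eta\,\mu(J)$. Therefore
\[
\int_J(w-x')_+d\mu\leq\int_J(w-x)_+d\mu+(\eta'-\eta)\mu(J)\leq\frac{\eta'}\eta\int_J(w-x)_+d\mu .
\]
For $\max J<w\leq z'-2eT$, we have $(w-x')/(w-x)\leq\eta'/\eta$ and $(z'-w)/(z-w)\leq2$, so $\Lambda_{W'}(w)\leq(1+e)\lambda\Lambda_W(w)$. The region $w>z'-2eT$ contributes at most $6veT$ to the first integral. Altogether,
\[
3\leq(1+Ce)\lambda+\frac{6eT}{z'-u}.
\]
Now $z'>\min J+T\geq b-eT$, so $z'-u\geq(b-u)/2$ and $3-\lambda\lesssim eT/(b-u)$. As $3\eta-\eta'\leq2(3-\lambda)\eta$, this proves \eqref{claim}.

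The same bound holds for $3\zeta-\zeta'$, with $u-a$ in place of $b-u$. Finally, $1/t\geq1/T-(\eta+\zeta)/T^2$ and $1/t'\leq(1+e^2)/T-(\eta'+\zeta')/T^2$. So in all cases
\[
T\gamma(u)\geq1-e^2-Ce\min\Big\{1,\frac{eT}{b-u}\Big\}-Ce\min\Big\{1,\frac{eT}{u-a}\Big\}.
\]
Integration over $(a,b)$ gives \eqref{gap}, and completes the proof of Theorem \ref{thm:count}.

\subsection{Proof of Theorem \ref{thm:up}}

Write $\ell=\ln n$, and note that $n\geq r_0^3$ is large. Both $\dist(K,\mathcal P_r)$ and $\E_K[\varphi_n]$ are continuous in $K$ for the area of the symmetric difference. We may therefore assume that $K$ is a polygon, with an arbitrary number of vertices. Up to an event whose probability tends to zero, the two subsamples are independent Poisson processes on $K$.

\subsubsection*{The first subsample}

We use the rescaled coordinates of Section \ref{ssec:test}. Call the first subsample \emph{regular} if:
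\begin{enumerate}
\item[(R1)] $|K|\leq2|\hat K|=n/2$;
\item[(R2)] every open half-plane disjoint from $\hat K$ meets $K$ in an area at most $L$;
\item[(R3)] each of the two parts of $K$ outside $I\times\R$ has area at least $|K|/n^2$.
\end{enumerate}
The probability of regularity tends to one, uniformly in $K$. For (R1), the convex hull of $N$ uniform points misses an expected fraction $O(N^{-2/3})$ of $K$ \cite[Theorem 4]{Brunel}. For (R2), by the $\varepsilon$-net theorem \cite{HW}, $N$ independent points hit all half-planes of probability at least $C(\ln N)/N$, with probability tending to one. For (R3), the two vertical caps of relative area $n^{-2}$ are empty with probability at least $1-1/n$.

Until the last part of the proof, we condition on a regular first subsample. The second one is then a Poisson process of intensity $\lambda=|\hat K|/|K|\in[1/2,1]$ on $K$.

Let $f$ be the lower boundary of $K$, and let $\mu_-$ be the restriction of $f''$ to the interior of $I$. Define $\mu_+$ likewise for the upper boundary. We have
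\begin{equation}\label{mass}
\mu_\pm(\R)\,|I|^2\lesssim n^3 .
\end{equation}
To see this, apply a vertical shear which puts a leftmost and a rightmost point of $K$ at the same height. The width $w$ and height $H$ of $K$ then satisfy $wH\leq2|K|$. By (R3), $I$ is at distance at least $w/(2n^2)$ from both ends of the projection of $K$. So $|f'|\leq2n^2H/w$ on $I$, which gives \eqref{mass}.

Let $\Psi_s^-=\int_{I^3}\chi_s(p)\,dx_1dx_2dx_3$, where $p_i=(x_i,f(x_i))$. Define $\Psi_s^+$ likewise, and set $\Psi_s=\Psi_s^-+\Psi_s^+$.

\begin{lemma}\label{lem:var}
If $|K\setminus\hat K|\leq4c_2r\ell$, then $\E[(\hat\Psi_s-\Psi_s)^2]\lesssim r\ell^3s^{-5}$ for all $s\in\mathcal S$.
\end{lemma}

\begin{proof}
It is enough to treat the lower boundary. Let $D=\{(x,y):x\in I,\ f(x)\leq y\leq\hat f(x)\}$, so that $|D|\lesssim r\ell$. For a function $\chi$ of one point,
\[
\int_I\chi(x,\hat f(x))\,dx-\sum_{p\in\Pi}\partial_y\chi(p)=\int_I\chi(x,f(x))\,dx-\int_D\partial_y\chi\ d(\Pi-\Leb).
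\]
Applying this identity in each of the three variables yields
\[
\hat\Psi_s^--\Psi_s^-=\sum_{S\neq\emptyset}(-1)^{\#S}\int_{D^S}\kappa_S\ d(\Pi-\Leb)^{\otimes S},\qquad
\kappa_S=\int\partial_S\chi_s(p)\prod_{i\notin S}dx_i ,
\]
where now $p_i=(x_i,f(x_i))$ for $i\notin S$.

The kernels $\kappa_S$ are bounded and vanish on diagonals. For such a kernel $\kappa$ of $j$ variables, the integral against $(\Pi-\lambda\Leb)^{\otimes j}$ has second moment at most $j!\,\lambda^j\|\kappa\|_2^2$, by the Wiener--It\^o isometry \cite[Chapter 12]{LP}. Expand $\Pi-\Leb=(\Pi-\lambda\Leb)-(1-\lambda)\Leb$. By the Cauchy--Schwarz inequality, each integration against $(1-\lambda)\Leb$ multiplies the squared norm of a kernel by at most
\[
(1-\lambda)^2|D|\lesssim(r\ell)^3/n^2\lesssim1 .
\]
So it suffices to prove that $\|\kappa_S\|_2^2\lesssim|D|\ell^2s^{-5}$.

Consider an admissible triple of points of $D$ with $|A(p)|\leq6s$. Set $\rho=(x_2-x_1)/t$ and $h_i=y_i-f(x_i)\geq0$. We claim that
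\begin{equation}\label{height}
t\,h_i\lesssim L,\qquad i=1,2,3 .
\end{equation}
There is an affine function $\phi\leq\hat f$ with $\phi(x_2)=y_2$. Since
\[
A(p)=t\big[(1-\rho)(y_1-\phi(x_1))+\rho(y_3-\phi(x_3))\big]\leq6,
\]
we have $(\phi-f)(x_i)\geq-6/t$ for $i=1$ or $i=3$. If $th_2\geq6$, concavity gives $\phi\geq f$ at the midpoint $x_*$ of $x_i$ and $x_2$. The triangle with vertices $p_2$, $(x_2,f(x_2))$ and $(x_*,f(x_*))$ then lies in $K$ and below $\phi$. Its area is at least $th_2/10$, so $th_2\leq10L$ by (R2). Next, the convexity of $f$ gives $A(p)\geq t[(1-\rho)h_1+\rho h_3-h_2]$, and \eqref{height} follows.

In an admissible triple, all the differences $|x_i-x_j|$ are of order $t$. Given $p_i$, by \eqref{height}, the possible positions of another point $p_j$ of such a triple therefore cover an area
\[
\lesssim\int_{2|I|/(5n^2)}^{|I|}\frac{L}{t}\,dt\lesssim\ell^2 .
\]
Given two of the points, the third lies in a set of width $O(t)$ whose vertical sections have length $O(s/t)$. This set has area $O(s)$.

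Finally, $|\partial_S\chi_s|\lesssim t^{\#S-3}s^{-\#S}$. For $\#S=1,2,3$ respectively, $|\kappa_S|$ is thus bounded by a constant times $\ell s^{-1}$, $s^{-2}$ and $s^{-3}$. The set where it is nonzero has measure at most a constant times $|D|$, $|D|\ell^2$ and $|D|\ell^2s$. The lemma follows.
\end{proof}

\subsubsection*{Circumscribed polygons}

For a discrete measure $\mu$ and $m\geq1$, let
\[
E_m(\mu)=\min_{b_1,\ldots,b_m}\int\min_j(w-b_j)^2\,d\mu(w).
\]
This quantization error has an elementary geometric meaning. Let $g$ be a convex function on $\R$ with $g''=\mu$. Take $m+1$ supporting lines of $g$ with increasing slopes, the first and the last being its two extreme pieces. They split $\mu$ into $m$ consecutive parts, whose masses are the increments of the slopes; an atom may be shared between parts. Two consecutive lines meet at an abscissa equal to the barycenter $b$ of the part between them. Two integrations by parts show that the area between these lines and the graph is half the integral of $(w-b)^2$ over that part. Hence the least area between $g$ and such a circumscribed line with at most $m$ vertices is $E_m(\mu)/2$.

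It also follows that three supporting lines, separated by parts of masses $m_1,m_2$ whose barycenters are at distance $d$, form a triangle of area
\begin{equation}\label{triangle}
\frac{m_1m_2\,d^2}{2(m_1+m_2)} .
\end{equation}

Given optimal centers $b_1<\dots<b_m$, assign each atom to a nearest center. This defines cells, with masses $\beta_j$, barycenters $b_j$ and costs $V_j$, where $\sum_jV_j=E_m(\mu)$.

\begin{lemma}\label{lem:quant}
\begin{enumerate}
\item[(a)] Let $m\geq2$ and $E_{m-1}(\mu)-E_m(\mu)\geq\delta>0$. Let $b_i$ be a center adjacent to $b_j$, at distance $T$. Then $\beta_jT^2\geq\delta$. Moreover, the atoms of cell $j$ within $T/32$ of $(b_i+b_j)/2$ have total mass at most $\beta_j/4$.
\item[(b)] Let $m\geq1$ and $E_m(\mu)-E_{m+1}(\mu)\leq\delta$, where $\delta>0$. If $\mu$ is carried by $I$, then $E_m(\mu)\lesssim m\delta\ln\big(2+\mu(\R)|I|^2/\delta\big)$.
\end{enumerate}
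\end{lemma}

\begin{proof}
(a) Reassigning cell $j$ to $b_i$ costs $\beta_jT^2$, which proves the first assertion. Now move $b_j$ away from $b_i$ by $T/8$, at a cost $\beta_jT^2/64$. Reassigning to $b_i$ an atom of cell $j$ at distance $d\leq T/32$ from the former midpoint then gains $(T/8-2d)(9T/8)\geq T^2/16$ per unit mass. Optimality gives the second assertion.

(b) Adding a center at $b_j+y$ gains at least $y^2$ per unit mass of cell $j$ beyond that point, and likewise on the left. So the mass of the cell at distance at least $y$ from $b_j$ is at most $2\delta/y^2$. Hence $V_j\leq\int_0^{|I|}2y\min\{\mu(\R),2\delta/y^2\}\,dy$, and the bound follows.
\end{proof}

For $N\geq2$, let $\mathcal E_N$ be the minimum of $E_{m_-}(\mu_-)+E_{m_+}(\mu_+)$ over positive integers with $m_-+m_+=N$. For $N\geq3$, put $\delta_N=\mathcal E_{N-1}-\mathcal E_N\geq0$.

\begin{lemma}\label{lem:psi}
Let $s\in\mathcal S$. If $K\in\mathcal P_r$, then $\Psi_s\leq r+C$. For any $K$, if $N\geq3$ and $\xi=s/\delta_N$ is at most a small universal constant, then
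\begin{equation}\label{psilow}
\Psi_s\geq N-C-C\ln(1/\xi)\Big(N\xi^2+\xi\min\big\{N,\sqrt{N\mathcal E_N/\delta_N}\big\}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu$ be $\mu_-$ or $\mu_+$. Define $F_v^I$ and $G_v^I$ as in \eqref{defF}, using only the windows contained in $I$. Average $G^I_v(\mu)$ over $\rho$ uniform in $[2/5,3/5]$ and over $v/s$ with density $\pi$. The result is $\Psi_s^\pm$, apart from the contribution of windows shorter than $|I|/n^2$. By \eqref{mass}, this contribution is $O(\mu(\R)|I|^2n^{-4}/s)=O(1)$.

Let $\mu_B$ be $\mu$ with an atom of mass $B$ added at each end of $I$. For large $B$,
\[
0\leq F_v(\mu_B)-F_v^I(\mu)\leq3 .
\]
Indeed, the difference comes from the windows containing an end of $I$. The two new atoms contribute at most $2$, by \eqref{oneatom}. The contribution of $\mu$ on these windows tends to zero as $B\to\infty$, by dominated convergence. To check domination, fix $\mu$ and $v$. The integrand is $O(\min(1,t^{-2}))$, and for $B\geq1$ the level constraint keeps an end of the window within $O(\min(t,1/t))$ of an end of $I$.

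Thus $|G_v(\mu_B)-G_v^I(\mu)|\leq5$ for large $B$. Both parts of Theorem \ref{thm:count} therefore hold for $G_v^I(\mu)$, up to an additive universal constant. The atoms of $\mu_-$ and $\mu_+$ correspond to distinct vertices of $K$, so part (i) proves the first assertion.

For the second, let $(m_-,m_+)$ be optimal for $\mathcal E_N$, let $m$ be the number attached to $\mu$, and put $\delta=\delta_N$. If $m=1$, we use only $G_v^I(\mu)\geq-C$. If $m\geq2$, then $E_{m-1}(\mu)-E_m(\mu)\geq\delta$, and we construct the intervals required by part (ii). Put
\[
\tau_j=\min_{i\neq j}|b_i-b_j|,\qquad\omega_j=\min\big\{1,\sqrt{V_j/\delta}\big\},\qquad\alpha_j=C_0\big(\xi+\sqrt{\xi\omega_j}\big),
\]
where $C_0$ is a large constant. For $\xi$ small enough, $\alpha_j\leq10^{-4}$.

By Chebyshev's inequality, three quarters of the mass of cell $j$ lie in an interval of length $4\sqrt{V_j/\beta_j}$. By Markov's inequality, applied to the distance to the midpoint between $b_j$ and its nearest center, the same is true with the length $2\tau_j$. Since $\beta_j\tau_j^2\geq\delta$, one of these two lengths is at most $4\omega_j\tau_j$. Discard the atoms near the midpoints that are described in Lemma \ref{lem:quant}(a). A mass at least $\beta_j/4$ remains in that interval. Hence some interval $J_j^*$ of length $\alpha_j\tau_j$ contains remaining atoms of total mass at least
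\[
\frac{\beta_j}4\cdot\frac{\alpha_j}{\alpha_j+4\omega_j}.
\]
Let $J_j$ be the concentric interval three times as long.

With $T_j=b_{j+1}-b_j\geq\max(\tau_j,\tau_{j+1})$, the gaps satisfy $g_j\geq T_j/16-4\cdot10^{-4}T_j\geq T_j/20$. We can therefore take $e_j=60(\alpha_j+\alpha_{j+1})\in[\xi,1/10]$. For $i=j,j+1$,
\[
\mu(J_i^*)\,|J_i|\,g_j\geq c\,\delta\,\frac{\alpha_i^2}{\alpha_i+\omega_i}\geq\frac c2\,C_0\,\delta\xi\geq60s\geq30v ,
\]
if $C_0$ is large enough. Finally $\sum_je_j^2\lesssim m\xi^2+\xi\sum_j\omega_j$, and $\sum_j\omega_j\leq\min\{m,\sqrt{mE_m(\mu)/\delta}\}$. Theorem \ref{thm:count}(ii), applied to both boundaries, gives \eqref{psilow}.
\end{proof}

Condition (T3) will provide a good approximation of $K$ with slightly more than $r$ sides. The next lemma uses (T1) to remove the surplus.

\begin{lemma}\label{lem:remove}
Let $K'$ be a convex polygon with $|K'|\geq3000L$, and let $Q\in\mathcal P_r$. Assume that every open half-plane disjoint from one of $K'$ and $Q$ meets the other in an area at most $L$. If $P\supseteq K'$ belongs to $\mathcal P_{r+k}$, with $k\geq1$, then there is $P'\in\mathcal P_r$ such that $P'\supseteq K'$ and $|P'|\leq|P|+CkL$.
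\end{lemma}

\begin{proof}
We first prove the following claim. Suppose that three supporting lines of $K'$ have their outer normals in an arc shorter than a half-circle, and form a triangle of area at least $3000L$. Then some side of $Q$ has its outer normal strictly between the two extreme ones.

Keep the two extreme lines, and choose the middle supporting line so that the triangle is as large as possible. This line touches $K'$ at the midpoint of the corresponding side of the triangle, since otherwise a small rotation would increase the area. In suitable affine coordinates, $K'\subseteq\{X\geq0,\ Y\geq0,\ X+Y\geq1\}$, and $K'$ touches both axes and contains $(1/2,1/2)$. Areas are still measured in the original units.

Let $K_0=K'\cap[0,3]^2$. We have $|K_0|\geq3000L$. This is clear if $K_0=K'$. Otherwise, by symmetry, $K_0$ contains a point $(3,Y)$. It also contains $(1/2,1/2)$ and a point $(X,1)$ with $0\leq X\leq1/2$. These three points span a triangle at least as large as $\{X,Y\geq0,\ X+Y\leq1\}$.

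If the claim fails, there is $q\in Q$ with $Q\subseteq q+[0,\infty)^2$. The set $K'\cap\{X\leq1/4\}$ contains a homothetic copy of $K_0$ with ratio $1/12$, whose area exceeds $L$. The same holds for $Y$, so both coordinates of $q$ are less than $1/4$.

Let $O$ be the John ellipse of $K_0$ shrunk by the factor $1/2$ about its center, so that $|O|\geq|K_0|/16$. Each point of $O$ is the center of a translate of $O$ contained in $K_0$. An open half-plane containing such a point meets $K'$ in an area at least $|O|/2>L$. Hence $O\subseteq Q$. The image of $O$ under the homothety with center $q$ and ratio $1/13$ then lies in $Q\cap\{X+Y<1\}$. Its area is at least $|K_0|/2704>L$, although this half-plane is disjoint from $K'$. This contradiction proves the claim.

Now choose three or four side normals of $Q$ which divide the circle into arcs shorter than a half-circle. Suppose that the normals of $Q$ divide the $i$-th arc into $r_i\geq1$ pieces, so that $\sum_ir_i\leq r$. After a rotation, the supporting lines of $K'$ with normals in that arc define a convex piecewise affine function on $\R$. Let $\mu_i$ be its second derivative.

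Translate the sides of $P$ until they touch $K'$, and add the supporting lines with the chosen normals. This gives integers $m_i\geq1$ with
\[
\sum_im_i\leq r+k+4,\qquad|K'|+\frac12\sum_iE_{m_i}(\mu_i)\leq|P| .
\]
Conversely, for any integers $m_i\geq1$, the left side of the second inequality is the area of a polygon containing $K'$ with at most $\sum_im_i$ sides. As long as $\sum_im_i>r$, some $m_i$ exceeds $r_i$. It therefore suffices to show that $\delta=E_{m-1}(\mu_i)-E_m(\mu_i)\lesssim L$ whenever $m>r_i$.

Assume $\delta>0$, and take the $m$ supporting lines which split the masses of the optimal cells in halves. Consider two adjacent cells, with centers at distance $T$. By Lemma \ref{lem:quant}(a), the barycenters of their facing halves are each at distance at least $T/64$ from the midpoint. By \eqref{triangle}, their two halving lines and the line separating the cells form a triangle of area $\gtrsim\min(\beta_j,\beta_{j+1})T^2\geq\delta$. If $\delta>CL$, the claim gives $m-1$ distinct normals of $Q$ in the interior of the arc. There are only $r_i-1$ of them, so $\delta\leq CL$.
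\end{proof}

\subsubsection*{From the counts to the distance}

We now show, still for a regular first subsample, that
\begin{equation}\label{implication}
\text{(T1) and }\ \Psi_s\leq r+3\sigma_s\ \text{ for all }s\in\mathcal S
\quad\Longrightarrow\quad\dist(K,\mathcal P_r)\lesssim\frac{r^{4/5}\ell^3}{n}.
\end{equation}
Let $s_*=\min\mathcal S\asymp r^{-1/5}$, and set
\[
k_0=\lceil6\sigma_1\rceil\asymp r^{1/2}\ell^2,\qquad
k_1=\lceil6\sigma_{s_*}\rceil\asymp r\ell^2,\qquad
\Delta=k_1s_*\ell\asymp r^{4/5}\ell^3 .
\]

First take $N=r+k_1+1$. Since $k_1\geq r$, we have $\Psi_{s_*}\leq3N/4$. This contradicts \eqref{psilow} if $s_*/\delta_N$ is below a small constant. So $\delta_N\lesssim s_*$. Lemma \ref{lem:quant}(b), applied to both boundaries, and \eqref{mass} give $\mathcal E_{r+k_1}\lesssim\Delta$.

Next let $k_0<k\leq k_1$ and $N=r+k\leq2k_1$. Take the smallest $s\in\mathcal S$ with $6\sigma_s\leq k$. Then $s\leq2s_*(k_1/k)^{2/5}$ and $\Psi_s\leq N-k/2$. Write $\mathcal E=\mathcal E_{r+k_0}\geq\mathcal E_N$. By \eqref{mass}, $\delta_N\lesssim n^3$. So \eqref{psilow} shows that either $\delta_N\lesssim s$, or
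\[
k\lesssim\ell\,\Big(\frac{k_1s^2}{\delta_N^2}+\frac{s\sqrt{k_1\mathcal E}}{\delta_N^{3/2}}\Big).
\]
In both cases,
\[
\delta_{r+k}\lesssim s_*\ell^{1/2}\Big(\frac{k_1}k\Big)^{9/10}
+\Big(\frac{\ell^2s_*^2\,\mathcal E}{k_1}\Big)^{1/3}\Big(\frac{k_1}k\Big)^{14/15}.
\]
Both exponents of $k_1/k$ are less than one. Summing over $k$, we obtain
\[
\mathcal E=\mathcal E_{r+k_1}+\sum_{k_0<k\leq k_1}\delta_{r+k}\lesssim\Delta+\Delta^{2/3}\mathcal E^{1/3},
\]
and hence $\mathcal E\lesssim\Delta$.

Let $K'=K\cap(I\times\R)$. It contains $\hat K$, and $|K\setminus K'|\leq2L$ by (R2). The two optimal circumscribed lines and the two vertical sides of $K'$ bound a polygon $P\supseteq K'$ with at most $r+k_0+4$ sides, and $|P\setminus K'|=\mathcal E/2$. By (R2) and (T1), Lemma \ref{lem:remove} applies to $K'$ and $Q$. It gives $P'\in\mathcal P_r$ with
\[
|K\triangle P'|\lesssim L+\mathcal E+k_0L\lesssim\Delta .
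\]
Since $|K|\geq n/4$, this proves \eqref{implication}.

\subsubsection*{The two error probabilities}

The set $\mathcal S$ has $O(\ell)$ elements. By Lemma \ref{lem:var} and Chebyshev's inequality, we can choose $c_3$ so that the following holds. Given a regular first subsample with $|K\setminus\hat K|\leq4c_2r\ell$, with probability at least $0.99$,
\begin{equation}\label{conc}
|\hat\Psi_s-\Psi_s|\leq\sigma_s\qquad\text{for all }s\in\mathcal S .
\end{equation}

Let $K\in\mathcal P_r$. The convex hull of $N$ uniform points in a triangle misses an expected fraction $O(\ln(N+2)/(N+1))$ of it \cite{RS,Efron}. Triangulating $K$, we get $\E[|K\setminus\hat K|/|K|]\lesssim r\ell/n$. So, for $c_2$ large and with probability at least $0.95$, the first subsample is regular, $|K\setminus\hat K|\leq4c_2r\ell$, and (T2) and \eqref{conc} hold. Then (T1) holds with $Q=K$, and (T3) follows from the first assertion of Lemma \ref{lem:psi}. The test accepts.

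Now let $\dist(K,\mathcal P_r)>Cr^{4/5}\ell^3/n$, with $C$ large, and condition on a regular first subsample. If $|K\setminus\hat K|>4c_2r\ell$, the count in (T2) is a Poisson variable with mean at least $2c_2r\ell$, so (T2) fails with probability at least $0.99$. Otherwise \eqref{conc} holds with probability at least $0.99$. On that event, (T1) and (T3) cannot both hold, by \eqref{implication}.

For $r\geq r_0$, each error probability is therefore at most $1/10$. This completes the proof of Theorem \ref{thm:up}.

\end{document}
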